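# ON MONOTONE SUPERLINEAR CONVERGENCE FOR A BROYDEN LIKE UPDATE METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a rank-one secant method with scalar step lengths whose iterates increase componentwise to a solution of $F(x)=0$ in $R^m$. The convergence is Q-superlinear, and the R-order is at least the positive root of $t^{m+1}=t^m+1$. We assume a locally Lipschitz Jacobian, $F(x_0)<0$, a compactness condition and positivity of certain Newton directions. These conditions hold, for example, for inverse isotone maps with nonsingular, locally Lipschitz Jacobian and $F(x_0)<0\le F(y_0)$. No convexity is needed and the initial matrix is arbitrary. Each iteration uses at most one value of $F$, and finitely many iterations may leave the point unchanged. Under the same conditions Broyden's good update also yields monotone convergence, with a much weaker error bound. For $m\ge2$ we give a linear problem on which no step lengths make the good update both monotone and superlinear.

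**KEY WORDS AND PHRASES.** Broyden's method, monotone convergence, partial ordering in $R^m$, M-matrix, R-order.

**AMS SUBJECT CLASSIFICATION CODE.** 65H10.

## 1. INTRODUCTION.

Let $F:D\subset R^m\to R^m$ be a map whose values can be computed but whose Jacobian is not available. We seek a solution of $F(x)=0$ by an iteration

$$x_{n+1}=x_n-\gamma_nB_n^{-1}F(x_n),\tag{1.1}$$

$$B_{n+1}=B_n+(y_n-B_ns_n)v_n^T,\qquad v_n^Ts_n=1.\tag{1.2}$$

Here $s_n$ is the step and $y_n=F(x_n+s_n)-F(x_n)$. Broyden's good update [2] has $v_n=s_n/s_n^Ts_n$. We want the iterates to increase in every component, so that each is a lower bound for the solution.

Sen, Chattopadhyay and Saha [1, Theorem 3.1] gave a criterion for such convergence, with a linear error bound, for isotone $F$ and the good update. They start from a diagonally dominant M-matrix. Several of their twelve conditions are inequalities that the matrices and step lengths must satisfy at every iteration, so the criterion cannot be checked from the data. A further condition of this kind is used for superlinear convergence.

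The other results known to us fall into three groups. The first concerns convergence in norm. Broyden, Dennis and Moré [3] proved local Q-superlinear convergence. Gay [4] obtained local $2m$-step quadratic convergence, and so R-order at least $2^{1/(2m)}$. Explicit local rates are in [5]. Griewank [6], Li and Fukushima [7], and Burdakov and Kamandi [8] obtained global and superlinear convergence with line searches. None of these theorems orders the iterates.

The second group concerns monotone convergence. The monotone Newton theorem [9, §13.3] uses the Jacobian and order convexity. Its secant and Newton-like versions [10], [11] use full matrices of divided differences or slopes, subject to order conditions. The nonlinear Jacobi and Gauss–Seidel processes [9, §13.5] need no convexity, but in general converge only linearly.

The third group concerns the order $\tau_m$, the positive root of

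$$t^{m+1}=t^m+1.\tag{1.3}$$

The sequential secant method has this R-order locally if its points stay in general position [9, §11.3]; see [12] for stabilized versions. The adjoint Broyden method [13] attains it by using derivatives. Note that $\tau_m>2^{1/(m+1)}\ge2^{1/(2m)}$.

Our main theorem obtains monotone convergence and the order $\tau_m$ together, from conditions on $F$ and $x_0$ alone. The starting point need not be near a solution, and $B_0$ is arbitrary. We keep the form (1.1)–(1.2) and make two changes to the method of [1]. The vector $v_n$ is formed with a variable weight matrix, and a trial point may be rejected, which we prove happens only finitely often. We also show that $v_n$ has to be changed if monotone convergence is to be superlinear.

The use of a weight matrix that describes the Jacobian error is due to Thomas [14], whose R-order estimate assumes uniformly linearly independent steps. Our recursion for the weights is a variant of his, and is related to the projected update [15]. Our steps converge in direction, so for $m\ge2$ they are not uniformly linearly independent. Trace and determinant estimates are standard tools for quasi-Newton matrices [16]; see [17] for a recent use together with eigenvalue interlacing. Updating after a rejected step is familiar from trust region methods [18], and keeping the residual near a ray from path following.

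The iteration and two lemmas are in Section 2, and the theorems are in Section 3. Section 4 summarizes the computation, Section 5 treats examples, and Section 6 discusses the scope of the results.

## 2. MATHEMATICAL PRELIMINARIES.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_W^2=x^TWx$. The letters $C$ and $c$ denote positive constants, independent of the iteration index, which may change from line to line.

**DEFINITION 2.1.** We write $x\le y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x_i<y_i$ for all $i$. Matrices are ordered entrywise, and $\langle x,y\rangle=\{z:x\le z\le y\}$. The map $F$ is *isotone* if $x\le y$ implies $F(x)\le F(y)$, and *inverse isotone* if the converse implication holds. An *M-matrix* is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse.

**DEFINITION 2.2.** Let $p=-F(x_0)>0$ and $0<\eta<\min_ip_i$. Put

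$$U=\{w:\|w-p\|\le\eta\},$$

$$S=\{x\in D:\ x\ge x_0,\ -F(x)=\lambda w\text{ for some }\lambda\in[0,1],\ w\in U\}.$$

All vectors in $U$ are positive.

**DEFINITION 2.3 (the iteration).** Put $\lambda_0=1$, $W_0=I$, $\varepsilon_n=\eta(n+1)^{-1/16}$ and $K_n=\log(n+3)$. Let $B_0$ be any $m\times m$ matrix.

If $B_n$ is nonsingular and $\|B_n^{-1}F(x_n)\|\le K_n\lambda_n$, call the iteration *regular* and put $d_n=-B_n^{-1}F(x_n)$. Otherwise let $d_n$ have length $\lambda_n$, and let it be a null vector of $B_n$ if $B_n$ is singular and a positive multiple of $-B_n^{-1}F(x_n)$ if not.

With $\gamma_n\in(0,1)$ as in Definition 2.4, put

$$u_n=\frac{d_n}{\|d_n\|},\quad s_n=\gamma_nd_n,\quad z_n=x_n+s_n,\quad h_n=\|s_n\|.$$

If $z_n\in D$, put

$$y_n=F(z_n)-F(x_n),\qquad w_n'=\frac{-F(z_n)}{(1-\gamma_n)\lambda_n}.$$

The step is *accepted* if the iteration is regular, $z_n\in D$, and

$$s_n>0,\qquad y_n>0,\qquad\|w_n'-p\|\le\eta-\varepsilon_{n+1}.\tag{2.1}$$

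Then $x_{n+1}=z_n$ and $\lambda_{n+1}=(1-\gamma_n)\lambda_n$. Otherwise the step is *null*, and $x_{n+1}=x_n$, $\lambda_{n+1}=\lambda_n$. In both cases $B_{n+1}$ is given by (1.2) with

$$v_n=\frac{W_ns_n}{s_n^TW_ns_n},\tag{2.2}$$

except that $B_{n+1}=B_n$ if $z_n\notin D$.

**DEFINITION 2.4 (the two rules).** *Rule G* takes $W_n=I$, which is the good update, and $\gamma_n=(n+2)^{-2/3}$.

*Rule W* takes

$$\sigma_n=\|u_n\|_{W_n},\qquad\delta_n=(n+1)^{-9/8},\qquad\gamma_n=\frac{\delta_n}{\delta_n+\sigma_n},\tag{2.3}$$

$$b_n=\min\{(n+1)^{-1/4},\,(n+1)\lambda_n\},$$

$$Q_n=W_n-\frac{W_nu_nu_n^TW_n}{\sigma_n^2},\qquad W_{n+1}=Q_n+b_n^2I.\tag{2.4}$$

In Rule W we have

$$x^TQ_nx=\min_t\|x-tu_n\|_{W_n}^2=\|x-s_nv_n^Tx\|_{W_n}^2.\tag{2.5}$$

Thus $Q_n$ is positive semidefinite and $Q_nu_n=0$. Hence $W_{n+1}$ is positive definite, and

$$W_{n+1}u_n=b_n^2u_n,\qquad\sigma_{n+1}\ge b_n.\tag{2.6}$$

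For either rule put $w_n=-F(x_n)/\lambda_n$. Then $w_{n+1}$ is $w_n'$ or $w_n$, and induction gives

$$\|w_n-p\|\le\eta-\varepsilon_n,\quad x_n\in S,\quad x_n\le x_{n+1},\quad F(x_n)\le F(x_{n+1})<0.\tag{2.7}$$

In particular $d_n\ne0$, and the iteration is defined for all $n$.

**LEMMA 2.1.** Under Rule W, let $\Theta=5^{(m-1)/2}$. For $l\ge1$ and $k\ge l+m$,

$$\prod_{j=l}^k\sigma_j\le\Theta^{k-l+1}(3\sqrt l)^{m/2}\prod_{j=l}^{k-m}b_j.\tag{2.8}$$

**PROOF.** Let $\nu_1(\cdot)\ge\dots\ge\nu_m(\cdot)$ denote eigenvalues, and let $n\ge1$. The matrix $W_n-Q_n$ has rank one, so interlacing gives $\nu_i(Q_n)\ge\nu_{i+1}(W_n)$ for $i<m$. Also $\nu_m(Q_n)=0$.

In an orthonormal basis containing $u_n$, the restriction of $Q_n$ to $u_n^\perp$ is the Schur complement of the entry $\sigma_n^2$ of $W_n$. Therefore

$$\prod_{i<m}\nu_i(Q_n)=\frac{\det W_n}{\sigma_n^2}.$$

Since $\lambda_n\le\lambda_{n-1}$, we have $b_n\le2b_{n-1}$. Hence $\nu_i(Q_n)\ge b_{n-1}^2\ge b_n^2/4$ for $i<m$, and

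$$\det W_{n+1}=b_n^2\prod_{i<m}\big(\nu_i(Q_n)+b_n^2\big)\le\frac{\Theta^2b_n^2\det W_n}{\sigma_n^2}.\tag{2.9}$$

Further, $\nu_m(W_{n+1})=b_n^2$ and $\nu_i(W_{n+1})\ge\nu_{i+1}(W_n)$ for $i<m$. Repeating this inequality gives $\nu_{m-j}(W_{k+1})\ge b_{k-j}^2$ for $0\le j<m$. So

$$\det W_{k+1}\ge b_k^2b_{k-1}^2\cdots b_{k-m+1}^2.$$

Finally, $\|W_l\|\le1+\sum_{j<l}b_j^2\le3\sqrt l$. Multiplying (2.9) over $n=l,\dots,k$ and using these two bounds gives (2.8). ∎

**LEMMA 2.2.** Under either rule $\sum h_n^2<\infty$. Under Rule W also

$$\sum_n\frac{(h_n+h_{n+1})^2}{b_n^2}<\infty.\tag{2.10}$$

**PROOF.** We always have $h_n\le K_n\gamma_n\lambda_n$, which settles Rule G. Under Rule W, (2.6) gives for $n\ge1$

$$\gamma_n\lambda_n\le\frac{\delta_n\lambda_n}{b_{n-1}}\le\delta_n\max\{n^{1/4},1/n\}\le(n+1)^{-7/8}.$$

Hence $h_n+h_{n+1}\le2K_{n+1}\min\{(n+1)^{-7/8},\lambda_n\}$, and so

$$\frac{h_n+h_{n+1}}{b_n}\le2K_{n+1}(n+1)^{-5/8}.$$

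Both assertions follow. ∎

## 3. CONVERGENCE.

**THEOREM 3.1.** Assume the following:

(i) $D$ is open, and $F$ is differentiable on $D$ with locally Lipschitz derivative.

(ii) $F(x_0)<0$, and the set $S$ of Definition 2.2 is compact.

(iii) For $x\in S$ the matrix $F'(x)$ is nonsingular, and $F'(x)^{-1}w>0$ for all $w\in U$.

Then, for every $B_0$, the iteration with Rule W has these properties.

(a) $x_n\le x_{n+1}$ and $F(x_n)\le F(x_{n+1})<0$ for all $n$. Only finitely many steps are null.

(b) $x_n$ converges to a zero $x^*$ of $F$, and there is a vector $q>0$ with

$$\frac{x^*-x_n}{\lambda_n}\to q,\qquad\frac{d_n}{\lambda_n}\to q.$$

In particular $x_n<x^*<x_n+2d_n$ for large $n$.

(c) $\gamma_n\to1$ and $\|x^*-x_{n+1}\|/\|x^*-x_n\|\to0$.

(d) For some $c>0$ and all large $n$,

$$\|x^*-x_n\|\le\exp(-c\,\tau_m^{\,n}).\tag{3.1}$$

**PROOF.** The inequalities in (a) are contained in (2.7). The rest is proved in six parts, of which the first two apply to both rules.

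*Part 1. Estimates for one step.* Choose a compact neighbourhood of $S$ in $D$, and let $L$ be a Lipschitz constant of $F'$ on it. Since $h_n\to0$, there is $n_0$ such that the segment from $x_n$ to $z_n$ lies in this neighbourhood for $n\ge n_0$. For such $n$ put

$$J_n=F'(x_n),\qquad A_n=\int_0^1F'(x_n+ts_n)\,dt,\qquad\zeta_n=\|(B_n-A_n)u_n\|.$$

Then $y_n=A_ns_n$, and $A_n$ is within $Lh_n$ of both $J_n$ and $J_{n+1}$. Hence

$$\|A_{n+1}-A_n\|\le L(h_n+h_{n+1}).\tag{3.2}$$

We claim that there is $\zeta_*>0$ with the following property. If $n$ is large and $\zeta_n\le\zeta_*$, then the iteration is regular, $s_n>0$, $y_n>0$, and

$$\Big\|\frac{d_n}{\lambda_n}-J_n^{-1}w_n\Big\|\le C(\zeta_n+h_n),\qquad\|w_n'-w_n\|\le\frac{C\gamma_n\zeta_n}{1-\gamma_n}.\tag{3.3}$$

Let $\beta=\max_S\|F'(x)^{-1}\|$ and $R=\|p\|+\eta$. We have $\|(B_n-J_n)u_n\|\le\zeta_n+Lh_n$. When this is at most $1/(2\beta)$, it follows that $\|B_nu_n\|\ge1/(2\beta)$. Then $B_n$ is nonsingular, since otherwise $u_n$ would be a null vector. As $B_n^{-1}F(x_n)$ is parallel to $u_n$, its norm is at most $2\beta R\lambda_n$. So the iteration is regular once $K_n\ge2\beta R$.

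Now $B_nd_n=\lambda_nw_n$ and $\|d_n\|\le2\beta R\lambda_n$, and we have the identities

$$\frac{d_n}{\lambda_n}-J_n^{-1}w_n=J_n^{-1}(J_n-B_n)\frac{d_n}{\lambda_n},$$

$$\frac{y_n}{\gamma_n\lambda_n}-w_n=(A_n-B_n)\frac{d_n}{\lambda_n},$$

$$w_n'-w_n=-\frac{\gamma_n}{1-\gamma_n}(A_n-B_n)\frac{d_n}{\lambda_n}.$$

These give (3.3). By (iii) and compactness, the components of $w$ and of $F'(x)^{-1}w$ have a positive lower bound on $S\times U$. The first two identities therefore give $s_n>0$ and $y_n>0$ if $\zeta_*$ is small and $n$ is large. This proves the claim.

*Part 2. Passage to the limit.* The sequence $x_n$ increases in the compact set $S$. So it has a limit $x^*\in S$, and

$$\sum\|x_{n+1}-x_n\|<\infty.\tag{3.4}$$

Suppose that

$$\lambda_n\to0,\qquad\zeta_n\to0,\qquad w_n\to w^*.\tag{3.5}$$

Then $F(x^*)=0$ and $\lambda_nw_n=(F'(x^*)+o(1))(x^*-x_n)$. Together with (3.3), this gives (b) with $q=F'(x^*)^{-1}w^*>0$.

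*Part 3. The weights control the error of $B_n$.* From now on Rule W is used. For $n\ge n_0$ let $\Gamma_n$ be the least number such that

$$\|(B_n-A_n)x\|\le\Gamma_n\|x\|_{W_n}\quad\text{for all }x.$$

By (1.2), $B_{n+1}-A_n=(B_n-A_n)(I-s_nv_n^T)$. From (2.5) and (3.2) we get

$$\|(B_{n+1}-A_{n+1})x\|\le\Gamma_n(x^TQ_nx)^{1/2}+\frac{L(h_n+h_{n+1})}{b_n}\,b_n\|x\|.$$

The Cauchy–Schwarz inequality and (2.4) give

$$\Gamma_{n+1}^2\le\Gamma_n^2+\frac{L^2(h_n+h_{n+1})^2}{b_n^2}.$$

By (2.10) the sequence $\Gamma_n$ is bounded, and hence

$$\zeta_n\le C\sigma_n.\tag{3.6}$$

The step length (2.3) satisfies $\gamma_n\sigma_n/(1-\gamma_n)=\delta_n$. Whenever (3.3) applies we therefore have

$$\|w_n'-w_n\|\le C\delta_n.\tag{3.7}$$

On the other hand $\varepsilon_n-\varepsilon_{n+1}\ge\frac\eta{16}(n+2)^{-17/16}$, which exceeds $C\delta_n$ for large $n$. By (2.7) the last test in (2.1) is then passed. Thus there is $\sigma_*>0$ such that, for large $n$, the step is accepted whenever $\sigma_n\le\sigma_*$.

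*Part 4. Proof of (a) and (b).* Apply (2.8) with $k=l+8m-1$, using $b_j\le l^{-1/4}$ for $j\ge l$. The product of the $8m$ numbers $\sigma_l,\dots,\sigma_k$ is at most $Cl^{m/4-7m/4}$. So one of them satisfies $\sigma_j\le Cl^{-3/16}$.

For large $l$ this step is accepted, and (2.3) gives $\gamma_j\ge cl^{-15/16}$. Summing over consecutive blocks of $8m$ iterations, we obtain for large $n$

$$\ell_n:=\log(1/\lambda_n)\ge cn^{1/16}.\tag{3.8}$$

Consequently $\sum b_n^2<\infty$. Put $\chi_n=\|W_nu_n\|/\sigma_n$, so that $\chi_n\ge\sigma_n$. By (2.4),

$$\operatorname{tr}W_{n+1}=\operatorname{tr}W_n-\chi_n^2+mb_n^2.$$

The traces are positive, so $\sum\chi_n^2<\infty$. Hence $\chi_n\to0$ and $\sigma_n\to0$, and all steps are eventually accepted. This proves (a). Relations (3.6)–(3.8) give (3.5), because $\sum\delta_n<\infty$. Hence (b) holds.

*Part 5. Proof of (c).* By (2.6),

$$\sigma_n^2=(W_nu_n)^T(u_n-u_{n-1})+b_{n-1}^2u_n^Tu_{n-1}\le\chi_n\sigma_n\|u_n-u_{n-1}\|+b_{n-1}\sigma_n.$$

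Since $d_n/\lambda_n\to q\neq0$, we have for large $n$

$$\|u_n-u_{n-1}\|\le C\Big\|\frac{d_n}{\lambda_n}-\frac{d_{n-1}}{\lambda_{n-1}}\Big\|\le C(\sigma_n+\sigma_{n-1}+\delta_n).$$

The second inequality uses (3.3), (3.6), (3.7) and $\|J_n^{-1}-J_{n-1}^{-1}\|\le\beta^2Lh_{n-1}$. It also uses that $h_n$ and $h_{n-1}$ are $o(\delta_n)$, which follows from (3.8). Likewise $b_{n-1}=o(\delta_n)$.

Thus $r_n=\sigma_n/\delta_n$ satisfies

$$r_n\le C\chi_n(r_n+r_{n-1}+1)+o(1).$$

As $\chi_n\to0$, we have $r_n\le\frac12r_{n-1}+1$ for large $n$. So $r_n$ is bounded, and the same inequality then gives $r_n\to0$. Therefore $\lambda_{n+1}/\lambda_n=1-\gamma_n\to0$, and (c) follows from (b).

*Part 6. Proof of (d).* Fix $l\ge1$ beyond the last null step. For $j\ge l$ we have $\lambda_{j+1}\le\lambda_j\sigma_j/\delta_j$ and $b_j\le(j+1)\lambda_j$. By (2.8), for large $k$,

$$\lambda_{k+1}\le\prod_{j=l}^k\frac{\sigma_j}{\delta_j}\le e^{Ck\log k}\prod_{j=l}^{k-m}\lambda_j.$$

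With $T_k=\ell_0+\dots+\ell_k$ this gives

$$\ell_{k+1}\ge T_{k-m}-Ck\log k.\tag{3.9}$$

Put $a=33/32$ and $V_k=T_k-k^a$. By (3.8), $T_k\ge ck^{17/16}$, so $V_k>0$ for large $k$. By (3.9),

$$V_{k+1}\ge V_k+V_{k-m}+\big[k^a+(k-m)^a-(k+1)^a-Ck\log k\big].$$

The bracket is positive for large $k$. Induction from $m+1$ consecutive positive values, using (1.3), gives $V_k\ge c\tau_m^k$. Then (3.9) yields $\ell_{k+1}\ge V_{k-m}\ge c\tau_m^{k-m}$ for large $k$. With (b), this proves (3.1). ∎

The next theorem keeps the good update used in [1]. Its proof adapts the Frobenius norm argument of [3] and [7].

**THEOREM 3.2.** Let conditions (i)–(iii) hold. Then, for every $B_0$, the iteration with Rule G has properties (a) and (b), and

$$\|x^*-x_n\|\le C\exp(-3n^{1/3}).$$

**PROOF.** We use Parts 1 and 2 above. For $n\ge n_0$ put $E_n=B_n-J_n$. Then

$$B_{n+1}-J_n=E_n(I-u_nu_n^T)+(A_n-J_n)u_nu_n^T.$$

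The two terms are orthogonal in the Frobenius inner product, so

$$\|B_{n+1}-J_n\|_F^2\le\|E_n\|_F^2-\|E_nu_n\|^2+L^2h_n^2.$$

By (3.4), the numbers $\xi_n=\|J_{n+1}-J_n\|_F$ are summable. Since $(t+\xi)^2\le(1+\xi)t^2+\xi+\xi^2$ for $t,\xi\ge0$, we have

$$\|E_{n+1}\|_F^2\le(1+\xi_n)\big(\|E_n\|_F^2-\|E_nu_n\|^2+L^2h_n^2\big)+\xi_n+\xi_n^2.$$

With Lemma 2.2, this shows first that $E_n$ is bounded and then that $\sum\|E_nu_n\|^2<\infty$. Hence $\sum\zeta_n^2<\infty$, and the claim of Part 1 applies for all large $n$.

By (3.3) and the Cauchy–Schwarz inequality, for large $k$,

$$\sum_{j\ge k}\|w_j'-w_j\|\le C\Big(\sum_{j\ge k}\gamma_j^2\Big)^{1/2}\le Ck^{-1/6}\le\frac{\varepsilon_k}2.$$

Fix such a $k$. Since $w_{j+1}\in\{w_j,w_j'\}$, the sequence $w_n$ converges. Also (2.7) gives $\|w_n'-p\|\le\eta-\varepsilon_k/2$ for all $n\ge k$. So every step $n\ge k$ with $\varepsilon_{n+1}\le\varepsilon_k/2$ is accepted. It follows that

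$$\lambda_n\le C\exp\Big(-\sum_{j<n}\gamma_j\Big)\le C\exp(-3n^{1/3}).$$

Thus (3.5) holds, and Part 2 completes the proof. ∎

We now show that no other step lengths can give the good update a superlinear rate in Theorem 3.2. The obstruction applies to every update (1.2) with a prescribed bound $\|v_n\|\|s_n\|\le M$. The good update has $M=1$.

**THEOREM 3.3.** Let $m\ge2$, $M\ge1$ and $0<\alpha\le1$. There are a vector $x^*>0$ and a strictly diagonally dominant M-matrix $B_0$, with $\|B_0-I\|\le2\alpha$, for which the following holds.

Let $F(x)=x-x^*$ and $x_0=0$. Let $x_n$ be generated by (1.1) with arbitrary real $\gamma_n$, zero included. At each iteration let $B_n$ be updated by (1.2), where $s_n$ is a nonzero multiple of $d_n=-B_n^{-1}F(x_n)$ and $\|v_n\|\|s_n\|\le M$. If $x_n\le x^*$ for all $n$, then

$$\|x^*-x_n\|\ge\tfrac14(\alpha/6)^n\quad\text{for all }n.$$

**PROOF.** Let $e_1,e_2$ be the first two coordinate vectors. Put $g(t)=(t,1,\dots,1)^T$ and $\omega=1/(2M)$. Take

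$$x^*=g(\omega/2),\qquad B_0=I+e_1f_0^T,\qquad f_0=\alpha(e_1-\omega e_2).$$

This $B_0$ has the stated properties. Since $y_n=s_n$, the update gives $B_n=I+e_1f_n^T$ with

$$f_{n+1}=f_n-(f_n^Ts_n)v_n.$$

Put $\kappa_n=f_n^Te_1$ and $\theta_{-1}=\omega$. We show by induction that there are $\pi_n>0$ and $0\le t_n<\theta_{n-1}$ such that

$$x^*-x_n=\pi_ng(t_n),\qquad f_n^Tg(t)=\kappa_n(t-\theta_{n-1})\ \text{ for all }t,\qquad\frac\alpha2\le\kappa_n\le2\alpha.$$

For $n=0$ this holds with $\pi_0=1$ and $t_0=\omega/2$.

Assume it up to $n$. Then $\det B_n=1+\kappa_n>0$. Solving $B_nd_n=x^*-x_n$ gives $d_n=\pi_ng(\theta_n)$, where $\Delta_n=\theta_{n-1}-\theta_n$ satisfies

$$(1+\kappa_n)\Delta_n=\theta_{n-1}-t_n,\qquad\theta_n-t_n=\kappa_n\Delta_n.\tag{3.10}$$

Hence $\Delta_n>0$ and $\theta_n>0$, and so $\Delta_0+\dots+\Delta_n\le\omega$.

Write $s_n=\rho_ng(\theta_n)$, and note that $|\rho_n|\le\|s_n\|$. Since $f_{n+1}^Ts_n=0$, we have $f_{n+1}^Tg(t)=\kappa_{n+1}(t-\theta_n)$. Moreover

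$$\kappa_{n+1}=\kappa_n(1+\rho_n\Delta_nv_n^Te_1),\qquad|\rho_nv_n^Te_1|\le M.$$

As $M\sum_{j\le n}\Delta_j\le1/2$, it follows that $\alpha/2\le\kappa_{n+1}\le e^{1/2}\alpha\le2\alpha$.

Next,

$$x^*-x_{n+1}=\pi_n\big[(1-\gamma_n)g(\theta_n)-\kappa_n\Delta_ne_1\big].$$

Its first component is nonnegative by hypothesis, which forces $\gamma_n<1$. Thus

$$\pi_{n+1}=(1-\gamma_n)\pi_n>0,\qquad0\le t_{n+1}=\theta_n-\frac{\kappa_n\Delta_n}{1-\gamma_n}<\theta_n.$$

This completes the induction.

Combining the last formulas with (3.10) at $n+1$ eliminates the step length:

$$\pi_{n+1}\Delta_{n+1}=\frac{\kappa_n}{1+\kappa_{n+1}}\,\pi_n\Delta_n\ge\frac\alpha6\,\pi_n\Delta_n.$$

Finally $\Delta_0=\omega/(2+2\alpha)\ge\omega/4$ and $\Delta_n\le\omega$. Therefore $\|x^*-x_n\|\ge\pi_n\ge\frac14(\alpha/6)^n$. ∎

**REMARK 3.1.** The map in Theorem 3.3 is isotone and satisfies (i)–(iii). An increasing sequence that converges to $x^*$ satisfies $x_n\le x^*$, so the theorem excludes monotone superlinear convergence for these updates. Rule W converges monotonically and superlinearly on the same problem. It must therefore use a vector $v_n$ with $\|v_n\|\|s_n\|>M$.

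## 4. ALGORITHM.

The computation under Rule W runs as follows.

Step 1. Choose $x_0$ with $F(x_0)<0$, a number $\eta$ as in Definition 2.2, and any $B_0$. Set $W_0=I$, $\lambda_0=1$, $n=0$.

Step 2. Find $d_n$ from Definition 2.3, and $\sigma_n,\gamma_n$ from (2.3).

Step 3. Form $z_n=x_n+\gamma_nd_n$, and evaluate $F(z_n)$ if $z_n\in D$.

Step 4. Accept $z_n$ or take a null step, according to Definition 2.3.

Step 5. Update $B_n$ by (1.2) and (2.2) if $z_n\in D$. Update $W_n$ by (2.4).

Step 6. Stop if $\|F(x_{n+1})\|$ is below the desired tolerance. Otherwise increase $n$ by one and return to Step 2.

**REMARK 4.1.** Each iteration, null or not, needs at most one value of $F$. It needs $O(m^2)$ arithmetic operations if a QR factorization of $B_n$ is updated. No Lipschitz constant is needed. When $B_n$ and $B_{n+1}$ are nonsingular, the update of $H_n=B_n^{-1}$ reads

$$H_{n+1}=H_n+(s_n-H_ny_n)\frac{s_n^TW_nH_n}{s_n^TW_nH_ny_n}.$$

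This is a member of the family (1.8) of [1].

## 5. EXAMPLES.

**EXAMPLE 5.1.** Let $F$ satisfy (i), be inverse isotone on $D$, and have nonsingular Jacobian. Suppose that $F(x_0)<0\le F(y_0)$ and $\langle x_0,y_0\rangle\subset D$. Then (ii) and (iii) hold for every admissible $\eta$.

Indeed, $x\in S$ implies $F(x)\le F(y_0)$, so $S$ is a closed subset of $\langle x_0,y_0\rangle$. The local inverses of $F$ are isotone, so $F'(x)^{-1}\ge0$. This matrix has no zero row, which gives (iii). The zero of $F$ is unique, because an inverse isotone map is injective.

**EXAMPLE 5.2.** Let $F(x)=Ax+\varphi(x)$ on $R^m$, where $A$ is an M-matrix and $\varphi(x)=(\varphi_i(x_i))_i$. Suppose each $\varphi_i$ is nondecreasing and has a locally Lipschitz derivative.

Then $F(x)-F(y)=(A+\Lambda)(x-y)$ with $\Lambda\ge0$ diagonal, and $F'(x)$ has the same form $A+\Lambda$. Every such matrix is an M-matrix [9, §2.4]. So $F$ is inverse isotone with nonsingular Jacobian. Let $\mathbf 1=(1,\dots,1)^T$. For large $t$, the points $x_0=-tA^{-1}\mathbf 1$ and $y_0=tA^{-1}\mathbf 1$ satisfy the conditions of Example 5.1. The choice $\varphi_i(t)=t+\sin t-1$ gives a problem that is neither convex nor concave.

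**EXAMPLE 5.3.** Let $F$ satisfy (i) on $R^m$, with $F(x_0)=-\mathbf 1$ and $F'(x)=I+N(x)$, where $\|N(x)\|_\infty\le\theta<1/2$. Take $\eta<1-2\theta$. For $w\in U$,

$$\|F'(x)^{-1}w-\mathbf 1\|_\infty\le\frac{\eta+\theta}{1-\theta}<1,$$

so (iii) holds. The set $S$ is closed, and it is bounded because $\|F(x)-F(x_0)\|_\infty\ge(1-\theta)\|x-x_0\|_\infty$. If $N\ge0$, then $F$ is isotone, as in [1], and need not be inverse isotone.

## 6. DISCUSSIONS.

(i) Conditions (i)–(iii) replace the hypotheses of [1]; we do not claim that they follow from those hypotheses. They concern only $F$, $x_0$ and $\eta$. No sign pattern, diagonal dominance or bound is assumed for any $B_n$, and the step lengths are given by a formula.

(ii) The test (2.1) makes the iterates monotone by construction. The content of Theorem 3.1 is that this test is eventually always passed, although the step lengths tend to one and the error decays as in (3.1).

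(iii) Null steps cannot be dispensed with when $B_0$ is arbitrary, since $-B_0^{-1}F(x_0)$ may have components of both signs.

(iv) The bound in Theorem 3.2 is weaker than linear. We have not determined whether the good update can always be made monotone and linearly convergent under (i)–(iii).

(v) The results are for exact arithmetic. The constants in the error bounds, and the index from which they hold, depend on the problem and are not made explicit. The exponents in Section 2 were chosen to keep the proofs short, and we report no numerical experiments.

## REFERENCES

1. SEN, R., CHATTOPADHYAY, R. and SAHA, T., On a general convergence for Broyden like update method, Internat. J. Math. Math. Sci. 14 (1991), 349–362.
2. BROYDEN, C.G., A class of methods for solving nonlinear simultaneous equations, Math. Comp. 19 (1965), 577–593.
3. BROYDEN, C.G., DENNIS, J.E. and MORÉ, J.J., On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12 (1973), 223–245.
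4. GAY, D.M., Some convergence properties of Broyden's method, SIAM J. Numer. Anal. 16 (1979), 623–630.
5. LIN, D., YE, H. and ZHANG, Z., Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974.
6. GRIEWANK, A., The "global" convergence of Broyden-like methods with suitable line search, J. Austral. Math. Soc. Ser. B 28 (1986), 75–92.
7. LI, D.-H. and FUKUSHIMA, M., A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13 (2000), 181–201.
8. BURDAKOV, O. and KAMANDI, A., Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations, arXiv:1712.01142.
9. ORTEGA, J.M. and RHEINBOLDT, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press (1970).
10. SCHMIDT, J.W. and LEONHARDT, H., Eingrenzung von Lösungen mit Hilfe der Regula falsi, Computing 6 (1970), 318–329.
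11. POTRA, F.A., Newton-like methods with monotone convergence for solving nonlinear operator equations, Nonlinear Anal. 11 (1987), 697–717.
12. MARTÍNEZ, J.M., Three new algorithms based on the sequential secant method, BIT 19 (1979), 236–243.
13. SCHLENKRICH, S., GRIEWANK, A. and WALTHER, A., On the local convergence of adjoint Broyden methods, Math. Program. 121 (2010), 221–247.
14. THOMAS, S.W., Sequential Estimation Techniques for Quasi-Newton Algorithms, Ph.D. thesis, Cornell University (1975).
15. GAY, D.M. and SCHNABEL, R.B., Solving systems of nonlinear equations by Broyden's method with projected updates, NBER Working Paper 169 (1977).
16. BYRD, R.H. and NOCEDAL, J., A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989), 727–739.
17. KUMADA, J., MARUMO, N. and TAKEDA, A., Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, arXiv:2612.45875.
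18. MORÉ, J.J. and TRANGENSTEIN, J.A., On the global convergence of Broyden's method, Math. Comp. 30 (1976), 523–540.
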